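\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A short proof of security of a short-key cipher for a source with unknown statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko proposed an unconditionally secure cipher for messages whose distribution is known only to lie in a given family ${\bf P}$. The message is compressed, padded with random bits and passed to a cipher of Dodis and Smith. We take their finite-field cipher as this last stage and prove Ryabko's security theorem by bounding the variance of an average of pairwise independent random variables. No earlier security result is used.

Let $S_{\bf P}$ be the Shtarkov sum of the family. We show that a uniform one-time key of at least $\log S_{\bf P}+2\log(1/\epsilon)+2$ bits gives $\epsilon$-entropic security, and that two bits fewer give $\epsilon$-indistinguishability. This covers both key lengths in the original statement.
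\end{abstract}

\textbf{Keywords:} {\it unconditional security, entropic security, indistinguishability, universal code, Shtarkov sum, pairwise independence.}

\section{Introduction}

Unconditional security goes back to Shannon \cite{sh}. Alice sends Bob a message encrypted with a key that they share, and Eve, whose computing power is unlimited, reads the ciphertext. If Eve is to learn nothing at all, the key cannot be shorter than the entropy of the message. Russell and Wang \cite{rw}, and then Dodis and Smith \cite{ds}, studied a weaker requirement called entropic security: the ciphertext may help Eve to guess a function of the message, but only by a small amount $\epsilon$. For messages of high min-entropy a short key is then enough.

Ryabko used compression and randomisation to extend this to any source with a known distribution, and to Markov sources \cite{r1,r2}. In \cite[Theorem 3]{r3} he treated an arbitrary family ${\bf P}$ of distributions. That theorem gives the key length $\lceil\log S_{\bf P}\rceil+2\log(1/\epsilon)+\delta$, where $S_{\bf P}$ is defined in (\ref{sht}) below, $\delta=2$ for entropic security and $\delta=6$ for indistinguishability. The proof printed there arrives at $\delta=4$ and $\delta=8$.

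Most of the work in that proof is done by the cited theorem of Dodis and Smith. They first establish indistinguishability and then apply a general equivalence between the two notions of security, which involves a reduction from arbitrary functions to predicates. The shortest alternative known to us, and the work closest to ours, is that of Li and El Gamal \cite{le}; see also Calmon et al.\ \cite{ca}. They bound the leakage in terms of maximal correlation by an argument with random signs, identify this correlation with a spectral norm, and make the norm small by means of expander graphs.

The present paper gives a direct proof. Ryabko leaves open which Dodis--Smith cipher is used at the last stage, and we take the finite-field cipher that he describes in \cite[Section 4.2]{r2}. The idea is to decrypt a uniformly random ciphertext with every key. The resulting words are pairwise independent, so the average weight that they give to a possible answer of Eve has small variance. Our bound on this variance is proportional to the prior probability of the answer, and so it can be summed over all answers at no cost. One inequality then yields both parts of the theorem, with $\delta=2$ and $\delta=0$. It needs no equivalence theorem, no reduction to predicates or random signs, and no spectral estimate.

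The cipher is Ryabko's, and the tools are classical. Averaging over the points of a random line is the two-point sampling of Chor and Goldreich \cite{cg}. For indistinguishability alone, our computation is a form of the usual proof of the leftover hash lemma \cite{ill,ds}. The simulator is the one used in \cite{le}, and Proposition 2 of that paper, supplemented by an estimate of the maximal correlation of the finite-field cipher, would also give $\delta=2$. Our contribution is the argument that handles all functions of the message within the variance computation itself.

\section{Definitions and preliminaries}

\subsection{Basic concepts}

Let ${\bf P}$ be a nonempty, possibly infinite, family of probability distributions on $\{0,1\}^n$, $n\ge1$. The message $M$ has some distribution $p\in{\bf P}$. Alice and Bob know only ${\bf P}$, whereas Eve may know $p$. The key $K$ is uniform on $\{0,1\}^k$ and is used once. The message, the key and Alice's random bits are independent. We write $Y$ for the ciphertext, which may be longer than $M$, and $|v|$ for the length of a word $v$. Logarithms are to base 2. The two definitions below come from \cite{rw,ds} and were adapted to families in \cite{r3}.

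\medskip
{\bf Definition 1.} A cipher is {\it $\epsilon$-entropically secure} for ${\bf P}$ if, for each $p\in{\bf P}$ and each (possibly randomised) adversary $A$, there is a simulator $\hat A$, which receives no input, such that
\begin{equation}\label{sec}
\bigl|\Pr\{A(Y)=f(M)\}-\Pr\{\hat A=f(M)\}\bigr|\le\epsilon
\end{equation}
for all $f:\{0,1\}^n\to\{0,1\}^*$.

\medskip
{\bf Definition 2.} A cipher is {\it $\epsilon$-indistinguishable} for ${\bf P}$ if a single distribution $G$ on ciphertexts satisfies, for all $p\in{\bf P}$,
\[
SD(Y,G)=\frac12\sum_y\bigl|\Pr\{Y=y\}-G(y)\bigr|\le\epsilon .
\]

\subsection{A cipher for distributions with bounded min-entropy}

Let $L\ge k$. Identify $\{0,1\}^L$ with the field $F$ of $N=2^L$ elements, and the keys with $2^k$ distinct elements of $F$. Dodis and Smith \cite[Section 3.2]{ds} encrypt $x\in F$ as
\begin{equation}\label{dsc}
(R,\;x+RK),
\end{equation}
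where Alice draws $R$ uniformly from $F$. Since $F$ has characteristic 2, the key $j$ decrypts a pair $(r,c)$ to $c+rj$. We use only this description, and none of the known properties of the cipher.

\subsection{Universal coding}

Following Shtarkov \cite{st}, put
\begin{equation}\label{sht}
S_{\bf P}=\sum_{u\in\{0,1\}^n}\sup_{p\in{\bf P}}p(u),
\qquad
q(u)=\frac1{S_{\bf P}}\sup_{p\in{\bf P}}p(u).
\end{equation}
Then $q$ is a probability distribution, and $p(u)\le S_{\bf P}\,q(u)$ for all $p\in{\bf P}$ and all $u$.

Kraft's theorem \cite[Chapter 5]{ct} says that nonnegative integers $l_u$ with $\sum_u2^{-l_u}\le1$ are the codeword lengths of a prefix-free code, that is, a code in which no codeword begins another. Hence the support of $q$ has a prefix-free code $\sigma$ with $|\sigma(u)|\le\lceil-\log q(u)\rceil$, a Shannon code. Its trimmed version \cite{r1} is
\[
\lambda(u)=
\begin{cases}
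0\,\sigma(u)&\text{if $q(u)>0$ and $|\sigma(u)|\le n$,}\\
1\,u&\text{otherwise.}
\end{cases}
\]
(Any $n$-bit index of $u$ may replace $u$ in the second line.) This code is prefix-free and its words have at most $n+1$ bits. If $q(u)>0$, then in both cases $|\lambda(u)|\le|\sigma(u)|+1<2-\log q(u)$. So $q(u)2^{|\lambda(u)|}\le4$ for every $u$, and
\begin{equation}\label{code}
p(u)\,2^{|\lambda(u)|}\le4S_{\bf P}
\qquad\text{for all } p\in{\bf P},\ u\in\{0,1\}^n .
\end{equation}

\section{The cipher}

{\bf Constructing the cipher.} The following is the cipher $cipher_{c\&r}$ of \cite{r3} with a $k$-bit key and with (\ref{dsc}) as its last stage.

i) Find the distribution $q$ from (\ref{sht}).

ii) Build the trimmed Shannon code $\lambda$ for $q$.

iii) Let $L=\max\{k,\max_u|\lambda(u)|\}$. Form $\phi(u)\in\{0,1\}^L$ by appending $L-|\lambda(u)|$ independent uniform bits to $\lambda(u)$. (The term $k$ in $L$ matters only when the key is longer than every codeword; it makes the keys fit into $F$.)

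iv) Encrypt the padded word by (\ref{dsc}).

\medskip
{\bf Use of the cipher.} Alice computes $X=\phi(M)$ and sends $Y=(R,X+RK)$. Bob adds $RK$ to the second component and obtains $X$. The only codeword that is a prefix of $X$ is $\lambda(M)$, so he always recovers $M$.

\medskip
{\bf Theorem.} {\it Let ${\bf P}$ be a nonempty family of probability distributions on $\{0,1\}^n$ and let $\epsilon>0$. The cipher constructed above is

i) $\epsilon$-entropically secure for ${\bf P}$ if $k\ge\log S_{\bf P}+2\log(1/\epsilon)+2$, and

ii) $\epsilon$-indistinguishable for ${\bf P}$ if $k\ge\log S_{\bf P}+2\log(1/\epsilon)$.}

\medskip
{\it Proof.} Fix $p\in{\bf P}$ and a function $f$. For each of the finitely many values $z$ of $f$, put
\[
p_z=\Pr\{f(M)=z\},\qquad w_z(x)=N\Pr\{X=x,\ f(M)=z\},\quad x\in F .
\]
The average of $w_z$ over $F$ is $p_z$. Also $0\le w_z\le4S_{\bf P}$ by (\ref{code}), because $N\Pr\{X=x\}$ equals $p(u)2^{|\lambda(u)|}$ if $x$ begins with $\lambda(u)$, and is zero if $x$ begins with no codeword. Summing over the keys $j$, we obtain, for every $y=(r,c)\in F^2$,
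\begin{equation}\label{joint}
\Pr\{Y=y,\ f(M)=z\}=\frac{T_z(y)}{N^2},
\qquad\text{where}\quad
T_z(y)=2^{-k}\sum_j w_z(c+rj).
\end{equation}

Let $\E$ and $\Var$ refer to a uniformly random $y=(r,c)\in F^2$. For $j\ne j'$ the linear map $(r,c)\mapsto(c+rj,\,c+rj')$ is a bijection of $F^2$, so the $2^k$ words $c+rj$ are uniform and pairwise independent. Therefore $\E T_z=p_z$ and
\[
\Var T_z=2^{-k}\Var w_z(c)\le2^{-k}\E\bigl[w_z(c)^2\bigr]\le2^{-k}\,4S_{\bf P}\,p_z .
\]
Apply the Cauchy--Schwarz inequality, bound the largest square by the sum of the squares, and use $\sum_zp_z=1$. This gives
\begin{equation}\label{main}
\E\max_z|T_z-p_z|\le\Bigl(\sum_z\Var T_z\Bigr)^{1/2}\le2\sqrt{S_{\bf P}\,2^{-k}} .
\end{equation}

i) Let $\hat A$ run $A$ on an independent uniform element of $F^2$. This simulator depends on neither $f$ nor $p$. By (\ref{joint}),
\[
\Pr\{A(Y)=f(M)\}-\Pr\{\hat A=f(M)\}
=\E\sum_z a_z(y)\bigl(T_z(y)-p_z\bigr),
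\]
where $a_z(y)$ is the probability that $A$ answers $z$ on input $y$. Since $\sum_za_z(y)\le1$, the absolute value of this difference is at most the left side of (\ref{main}). For $k$ as in i), inequality (\ref{sec}) follows.

ii) Let $G$ be uniform on $F^2$, and take $f$ constant with value $z$, so that $p_z=1$. For $k$ as in ii), (\ref{joint}) and (\ref{main}) give
\[
SD(Y,G)=\tfrac12\E|T_z-1|\le\sqrt{S_{\bf P}\,2^{-k}}\le\epsilon .
\]
The theorem is proved. \hfill$\square$

\medskip
The following comments concern other choices in the construction. The proof does not depend on them.

\medskip
{\bf Comment 1.} Apart from being prefix-free, the code enters only through (\ref{code}). With the untrimmed code $\sigma$ (messages with $q(u)=0$ never occur), $4S_{\bf P}$ becomes $2S_{\bf P}$ and both keys are one bit shorter. With $\lambda(u)=u$ and min-entropy at least $h$, that is, $\max_up(u)\le2^{-h}$, it becomes $2^{n-h}$. Thus the same lines prove the theorem of Dodis and Smith on which \cite{r3} relies, for $k\ge n-h+2\log(1/\epsilon)$.

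\medskip
{\bf Comment 2.} Suppose that the last stage is instead $Y=\pi_K(X)$, where the $\pi_j$ are permutations of $F$ and the average of their matrices has second singular value $\rho$. Put $T_z(y)=2^{-k}\sum_jw_z(\pi_j^{-1}(y))$ for $y\in F$. Then $\Var T_z\le\rho^2\Var w_z$, and the proof holds with $\rho^2$ in place of $2^{-k}$; this recovers the bound of \cite{le}. For a non-bipartite Ramanujan graph of degree $2^k$ we have $\rho^2\le4\cdot2^{-k}$, so for that variant our bounds are two bits longer: $\delta=4$ and $\delta=2$.

\medskip
{\bf Comment 3.} In \cite{r3} the last stage is described informally in terms of a small-biased set of pads. For the stated key length this set cannot be fixed in advance, which is why it depends on $R$ in (\ref{dsc}). Indeed, let ${\bf P}$ consist of the uniform distribution, so that $S_{\bf P}=1$ and $X$ is a zero followed by $n$ uniform bits determined by $M$. If $2^k\le n$, some nontrivial parity of these $n$ positions is constant on any given $2^k$ pads. The ciphertext then reveals an unbiased bit of information about $M$, and (\ref{sec}) fails for every $\epsilon<1/2$.

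\section{Conclusion}

With the finite-field last stage, both security properties of Ryabko's cipher follow from the single estimate (\ref{main}). Its proof uses only the codeword lengths and the pairwise independence of the decryptions of a random ciphertext. For a finite family $S_{\bf P}\le|{\bf P}|$, so the key length does not grow with $n$. For example, if the message comes from one of 24 known sources and $\epsilon=2^{-40}$, a key of 87 bits gives both properties.

\end{document}
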